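# The cost of replacing input conditioning by hidden qubits in IQP Born machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional instantaneous quantum polynomial-time (IQP) Born machines carry the condition in their input state. They reach distribution families that a condition-dependent diagonal layer cannot reach on the same qubits. Hidden qubits close this gap, and we ask whether they close it efficiently. We allow any number of hidden qubits, any fixed input, and any condition-dependent diagonal layer whose entries are each computed from $T$ entries of the original layer. For the encoder that rotates all $n$ qubits by a common angle, reaching total variation distance $\epsilon$ costs $T=2^{\Theta(\sqrt n)}$ if $1-\pi/4<\epsilon<1$ and $T=2^{\Theta(n)}$ if $0<\epsilon<1-\pi/4$. With polynomial $T$, the worst-case error tends to one, already on IQP circuits of polynomial size. We also characterize the high-entropy encoders that hidden qubits can replace with vanishing error. Translates of their amplitude profiles must asymptotically tile one fixed state, and then a single query suffices. All others, including a rotation of one input qubit, require exponentially many queries.

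## I. Introduction

An IQP Born machine places a diagonal unitary between two Hadamard layers and uses the measurement outcomes as samples. Its parity moments can be estimated classically, so it can be trained without a quantum computer [1]. To model a family of distributions, one can let either the diagonal layer or the input state depend on a condition.

Balló-Gimbernat *et al.* developed the second option and showed that it keeps training classical for a broad class of encoders [2]. They also exhibited a family that input conditioning reproduces and that diagonal conditioning cannot reproduce exactly without extra qubits. As they observed, one hidden qubit removes their example. By the universality theorem of Kurkin *et al.*, $n+1$ hidden qubits remove every example [3]. Bakó *et al.* later separated a related model, with modified input and measurement bases, from IQP circuits with arbitrarily many hidden qubits, provided the latter use only one- and two-qubit gates [4].

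These results concern which distributions are reachable. The universal construction, however, starts from the full table of output probabilities, and so says nothing about the cost of converting one circuit into another. If a small gadget on hidden qubits could absorb the encoder, input conditioning would be a reparameterization of the standard model. Such gadgets can be unexpected: Buzet and Chailloux solved 2-Forrelation with IQP circuits, although its usual algorithm has an extra Hadamard layer [5]. Reference [2] proposes comparing encoders with hidden qubits, but to our knowledge the existence of an efficient conversion has not been considered.

In this work, we settle this question in the query model (Sec. II), with no restriction on gate locality, on the number of hidden qubits, or on the fixed input. For the product encoder and the parity encoder of Ref. [2], we determine the cost up to constants in the exponent at every fixed error other than $1-\pi/4$ (Sec. III, Theorem 1). With polynomially many queries, the worst-case error tends to one.

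We then identify which high-entropy encoders can be removed (Sec. IV, Theorem 2). The criterion is a tiling condition, which plays the role for efficient conversion that compatibility of $X$-basis distributions plays in Ref. [2]. Hidden qubits replace such an encoder either with one query or only with exponentially many.

The proofs adapt three known ideas. Biasing one Fourier coefficient of a random oracle is due to Aaronson [6], and related scores appear in query bounds for cross-entropy benchmarking [7,8]. Revealing popular queries to make two decision trees nearly independent goes back to Impagliazzo and Rudich [9]. Keeping only the phase of a complex Gaussian, at the price of a factor $\pi/4$, is familiar from the complex Grothendieck inequality and semidefinite rounding [10,11]. Standard quantum query lower bounds do not apply here, since the target is itself produced with one quantum query.

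## II. Diagonal emulation of conditional IQP Born machines

### A. Conditional model

Let $N=2^n$ and $\chi_x(u)=(-1)^{x\cdot u}$. Sums of bit strings are taken bitwise modulo two. We describe a diagonal layer by its unit-modulus entries $F(u)$. A layer with generator set $\mathcal G$ has $F(u)=\exp(i\sum_{g\in\mathcal G}\theta_g\chi_g(u))$.

Following Ref. [2], an encoder prepares $|\phi(c)\rangle$ at condition $c$, and $|\psi_c\rangle=H^{\otimes n}|\phi(c)\rangle$ is its reference state. The output distribution is

$$
p_F(x\mid c)=\frac{|L_x|^2}{N},\qquad L_x=\sum_u\psi_c(u)\chi_x(u)F(u). \tag{1}
$$

The phases of $\psi_c$ are known and can be moved into $F$. We therefore take $\psi_c\ge0$ and write $r_c=\psi_c^2$ for the reference distribution.

### B. Emulators

A *$T$-query emulator* has $n$ visible qubits, any finite number of hidden qubits, and a reference state with amplitudes $w(z,y)\geq0$ that depends on neither $c$ nor $F$. Here $z$ is the visible string and $y$ the hidden string.

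Each entry $\Phi_{c,z,y}(F)$ of its diagonal layer has unit modulus and is computed by a measurable decision tree. The tree reads at most $T$ entries of $F$, adaptively and to unlimited precision. After the final Hadamard layer, the hidden qubits are traced out, which gives

$$
q_F(x\mid c)=\frac1N\sum_y\Bigl|\sum_z w(z,y)\chi_x(z)\Phi_{c,z,y}(F)\Bigr|^2. \tag{2}
$$

The *error* of the emulator is the supremum, over $c$ and $F$, of the total variation distance (TVD) between Eqs. (1) and (2). The standard all-zero input corresponds to constant $w$.

This definition includes every quantum circuit that makes $T$ calls to the original layer, its inverse, or their controlled versions, and that implements a diagonal unitary for every $F$. Indeed, each diagonal entry is then a Laurent polynomial of degree at most $T$ with modulus one on the torus, and hence a monomial. The absorption of diagonal-equivalent encoders in Ref. [2] has $T=1$. The universal construction of Ref. [3] has $T=2^n$.

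## III. Query cost of the product and parity encoders

Consider the product encoder

$$
|\phi(t)\rangle=\bigl(R_Z(t)|+\rangle\bigr)^{\otimes n},\qquad t\in[0,\pi/2].
$$

Its reference distribution $r_t$ has independent bits, each equal to one with probability $\sin^2(t/2)$. Let $T_n(\epsilon)$ be the least $T$ for which this family has a $T$-query emulator with error at most $\epsilon$.

**Theorem 1.** *For the product encoder, the following hold.*

*(i) For fixed $1-\pi/4<\epsilon<1$, $T_n(\epsilon)=2^{\Theta(\sqrt n)}$.*

*(ii) For fixed $0<\epsilon<1-\pi/4$, $T_n(\epsilon)=2^{\Theta(n)}$.*

*(iii) If $t$ is restricted to $J$ fixed distinct values in $[1.4,\pi/2]$ and $1\le T=2^{o(\sqrt n)}$, the optimal error tends to $1-1/J$.*

*The upper bounds in (i) and (ii) use the standard input. The lower bounds hold even if accuracy is required only on layers with $O(n^3(T+n))$ generators.*

Appendix B proves all three parts, using a statistical test built in Appendix A. For the full family, the optimal error has the following limits.

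| Queries per entry | Limit of the optimal error |
|---|---|
| $\log T=o(\sqrt n)$ | $1$ |
| $\log T=\omega(\sqrt n)$ and $\log T=o(n)$ | $1-\pi/4\approx0.215$ |
| $T=2^n$ | $0$ |

The error in part (iii) is attained by letting the hidden qubits select one of the $J$ inputs at random. With few queries, no fixed state does asymptotically better than guessing the condition.

### A. Origin of the two scales

Translating the vector $\psi_tF$ by a bit string does not change its output distribution. A superposition of translates with independent Gaussian coefficients therefore has the correct output on average. An emulator with the standard input can implement only the phase of this superposition, which retains a fraction $\pi/4$ of the signal.

To save queries, the emulator uses a sparse random set of translates. The typical values of $r_t$ differ by factors $2^{\Theta(\sqrt n)}$, so that many translates must overlap at each string before the largest ones stop dominating. The same spread of probabilities causes the $\sqrt n$ communication cost of entanglement dilution [12,13]. Theorem 1 shows that no other construction avoids either loss.

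### B. Parity encoder

The large-scale experiments of Ref. [2] use the parity encoder. In its reference state, $n$ leaf bits have distribution $r_t$, and a root bit equals their parity. By Eq. (1), the root output is uniform. Independently of it, the string $(x_i+x_{\rm root})_{i\le n}$ follows the product model with layer $u\mapsto F(u,\sum_iu_i)$.

An invertible linear relabeling of the outputs amounts to a linear change of the variable $z$ in Eq. (2), so it maps emulators to emulators. Discarding or adding a uniform output bit costs no queries. Theorem 1 therefore holds for the parity encoder as well.

## IV. Encoders that hidden qubits can replace

Given a fixed state $w$ and a reference distribution $r=\psi^2$, assign to each pair $(z,y)$ a label $\ell(z,y)\in\{0,1\}^n$. The label selects the translate of $\psi$ that covers that pair. Define the *tiling fidelity*

$$
\Theta(w,r)=\max_\ell\sum_{y,s}\Bigl(\sum_{z:\,\ell(z,y)=s}w(z,y)\,\psi(z+s)\Bigr)^2. \tag{3}
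$$

By the Cauchy–Schwarz inequality, $\Theta\le1$. Equality holds exactly when every $w(\cdot,y)$ is a nonnegative combination of translates of $\psi$ with disjoint supports.

**Theorem 2.** *Fix $w$ and a condition with reference distribution $r$.*

*(i) With $n$ further hidden qubits in the standard input, one query achieves TVD at most $\sqrt{1-\Theta(w,r)}$ for every $F$.*

*(ii) If $\max_ur(u)\le2^{-3n/4}$ and $T\le2^{n/40}$, every $T$-query emulator with reference state $w$ has error at least $c_1(1-\Theta(w,r))^2-o(1)$. Here $c_1>0$ is an absolute constant, and the $o(1)$ term depends only on $n$.*

Appendix C proves both parts. For encoder families satisfying the bound on $r$, three statements are therefore equivalent:

- Vanishing error is possible with $2^{n/40}$ queries.
- Vanishing error is possible with one query.
- Some sequence of fixed states has $\inf_c\Theta(w,r_c)\to1$.

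The removable encoders go beyond the diagonal-equivalent ones of Ref. [2]. For example, if $r_c$ is uniform on a condition-dependent subspace, its cosets tile the cube, and the standard input emulates the encoder exactly. In contrast, a single conditioned qubit can already be impossible to remove efficiently.

**Corollary 3.** *Consider the encoder $R_Z(t)|+\rangle\otimes|0\rangle^{\otimes(n-1)}$ at two fixed conditions $0<t_1<t_2\le\pi/2$. For large $n$, every emulator with $T\le2^{n/40}$ has error at least a positive constant depending only on $t_1$ and $t_2$.*

## V. Discussion

Our lower bounds concern conversions that use the diagonal layer as a subroutine. They do not exclude a conversion that analyzes the gate list. Ruling out all efficiently computable diagonal layers would prove $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf{P/poly}$. Otherwise, a polynomial-size classical circuit $x(y)$ could sample the target approximately, and the phases $\chi_{x(y)}(z)$ would reproduce it.

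The hard layers have generators of unrestricted weight, and the error is a worst case over layers. The theorems therefore make no claim about the particular two-body circuits trained in Ref. [2]. They also assume that hidden qubits are traced out, and do not cover nonlinear postprocessing of their measurement outcomes.

The upper bound in Theorem 1(i) counts only queries. As written, it uses exponentially many hidden qubits. Its purpose is to show that the scale $\sqrt n$ and the constant $\pi/4$ in the lower bounds are sharp.

## VI. Conclusions and outlook

Hidden qubits make diagonal conditioning universal, but they do not make it a query-efficient substitute for input conditioning. A layer of single-qubit input rotations costs $2^{\Theta(\sqrt n)}$ queries to emulate with error above $1-\pi/4$, and $2^{\Theta(n)}$ below it. For high-entropy encoders, tiling decides whether an efficient replacement with vanishing error exists.

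We have not determined the cost at $\epsilon=1-\pi/4$. It also remains open whether the lower bounds extend to layers of bounded locality.

## Appendix A: A score that detects emulators

Fix one condition, with reference distribution $r=\psi^2$. Unless stated otherwise, the entries $F(u)$ are independent and uniform on the unit circle.

We use hypercontractivity on the circle [14] in its tensorized form. If every monomial $\prod_uF(u)^{m_u}$ of a trigonometric polynomial $P$ has $\sum_u|m_u|=d$, then

$$
\|P\|_a\le(a-1)^{d/2}\|P\|_2\qquad(a\ge2). \tag{A1}
$$

### 1. Linear response of a branch

Equation (2) is a mixture over $y$ with weights $\sum_zw(z,y)^2$. Each *branch* of this mixture consists of a unit vector $w\ge0$ and trees $\Phi_z$. Its output is $q_F(x)=|A_x|^2$, where

$$
A_x=N^{-1/2}\sum_zw(z)\chi_x(z)\Phi_z .
$$

Let $Q_z$ be the set of positions read by $\Phi_z$, and assume that no position is read twice. Unread entries remain uniform given the transcript. Hence, for mean-zero $f$,

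$$
\mathbb E[\Phi_zf(F(u))]=\mathbb E[\Phi_zf(F(u))\mathbf 1_{u\in Q_z}]. \tag{A2}
$$

Define

$$
\alpha_s=\sum_uw(s+u)\psi(u)\,\mathbb E[\Phi_{s+u}\overline{F(u)}],\qquad
\beta_s=\sum_uw(s+u)\psi(u)\,\mathbb E[\Phi_{s+u}F(u)].
$$

The *response* of the branch is $X=\|\alpha\|_2^2+\|\beta\|_2^2$. Let $\Xi(w,r)$ be its supremum over all families of $T$-query trees. For an emulator, $\Xi$ denotes the weighted average of these suprema over its branches.

For a probability distribution $\sigma$ on strings and a number $D\ge1$, put

$$
v(z,u)=\sigma(z+u)r(u),\qquad \nu(z)=\sum_uv(z,u),\qquad
\nu^D(z)=\sum_{u:\,v(z,u)\ge\nu(z)/D}v(z,u). \tag{A3}
$$

Note that $\nu$ is a probability distribution.

**Lemma 1.** *Every branch has $X\le1$. Moreover, there is a distribution $\sigma$ such that, for all $D\ge1$, with $\Omega=\sum_zw(z)\sqrt{\nu^D(z)}$,*

$$
\sqrt X\le\Omega+\sqrt{T/D},\qquad \sqrt X\le\Omega+\frac{\sqrt\pi}2+\zeta(D), \tag{A4}
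$$

*where $\zeta$ is a universal function with $\zeta(D)\to0$ as $D\to\infty$.*

*Proof.* Assume $X>0$. Set $(\lambda,\lambda')=(\alpha,\beta)/\sqrt X$ and $\sigma(s)=|\lambda_s|^2+|\lambda_s'|^2$. Rearranging the sums gives

$$
\sqrt X=\sum_zw(z)\,\mathbb E[\Phi_z\overline{M_z}],\qquad
M_z=\sum_u\psi(u)\bigl(\lambda_{z+u}F(u)+\lambda'_{z+u}\overline{F(u)}\bigr). \tag{A5}
$$

The terms of $M_z$ are independent and centered, with variances $v(z,u)$. Thus $\sqrt X\le\sum_zw(z)\sqrt{\nu(z)}\le1$.

Call a term large if $v(z,u)\ge\nu(z)/D$, and small otherwise. The large terms of $M_z$ have total $L^2$ norm $\sqrt{\nu^D(z)}$, so they contribute at most $\Omega$ to Eq. (A5).

By Eq. (A2), we may restrict the small terms to $u\in Q_z$. In the order of the queries, these are at most $T$ martingale differences, each of conditional variance at most $\nu(z)/D$. Their sum has $L^2$ norm at most $\sqrt{T\nu(z)/D}$. This proves the first bound.

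For the second bound, keep all small terms and divide their sum by $\sqrt{\nu(z)}$. The result is a sum of independent centered variables of modulus at most $\sqrt{2/D}$, with total variance at most one.

Take any sequence of such sums with $D\to\infty$, and pass to a subsequence on which the real $2\times2$ covariance matrices converge. The Lindeberg theorem gives a Gaussian limit. Bounded second moments give convergence of the mean modulus. If the limiting covariance has eigenvalues $a,b$, then $a+b\le1$, and this mean is $\mathbb E\sqrt{aG_1^2+bG_2^2}$ for independent standard normal $G_1,G_2$.

This function of $(a,b)$ is increasing, concave, and symmetric. Its maximum is therefore at $a=b=1/2$, where it equals $\sqrt\pi/2$. The small terms thus contribute at most $\sqrt\pi/2+\zeta(D)$. ∎

### 2. The score

Fix $K>0$. For $\tau\in\{\pm K,\pm iK\}$, let

$$
P_{x,\tau}=\prod_u\bigl(1+\bar\tau\psi(u)\chi_x(u)F(u)\bigr),\qquad Z=\prod_u(1+K^2r(u)).
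$$

Let $P^{\le n}_{x,\tau}$ be the part of degree at most $n$. Define the nonnegative score

$$
S_x=\frac1{4Z}\sum_\tau|P^{\le n}_{x,\tau}|^2 .
$$

**Lemma 2.** *Suppose $R=\max_ur(u)\le2^{-3n/4}$ and $1\le T\le2^{n/40}$. For every $T$-query emulator,*

$$
\mathbb E\sum_xp_F(x)S_x=1+K^2+o(1),\qquad \mathbb E\sum_xp_F(x)S_x^2\le C_K,
$$

$$
\mathbb E\sum_xq_F(x)S_x\le1+K^2\Xi+o(1).
$$

*The constant $C_K$ depends only on $K$, and the $o(1)$ terms are bounded in terms of $n$ and $K$ alone.*

*Proof. Removing the truncation.* The degree-$d$ part of $P_{x,\tau}$ has $L^2$ norm at most $K^d/\sqrt{d!}$. By Eq. (A1), $\|P^{\le n}_{x,\tau}\|_8$ is bounded in terms of $K$, and $\|L_x\|_4\le\sqrt3$. Hölder's inequality gives the second claim.

The same coefficient bound gives $\|P_{x,\tau}-P^{\le n}_{x,\tau}\|_2=2^{-\omega(n)}$. This is negligible even after summing over $x$. In the other two claims, we may therefore replace $S_x$ by the average over $\tau$ of

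$$
\frac{|P_{x,\tau}|^2}{Z}=\prod_u(1+\eta_u),\qquad
\eta_u=\frac{2\operatorname{Re}[\bar\tau\psi(u)\chi_x(u)F(u)]}{1+K^2r(u)}.
$$

This is the density of a product probability measure, whose expectation we write $\mathbb E_{x,\tau}$. It satisfies

$$
\mathbb E_{x,\tau}F(u)=\frac{\tau\psi(u)\chi_x(u)}{1+K^2r(u)}.
$$

Under this measure, $L_x$ has mean $\tau(1+o(1))$ and variance $1-o(1)$. The first claim follows.

It remains to bound

$$
I=\frac14\sum_\tau\sum_x\mathbb E_{x,\tau}|A_x|^2
$$

for one branch. Put $\delta=2KT\sqrt R=O(2^{-0.35n})$, so that $|\eta_u|\le\delta/T$. Let $m_z=\mathbb E\Phi_z$. We treat the mean and the variance of $A_x$ separately.

*Mean.* The likelihood ratio of a transcript is $\prod_{u\in Q_z}(1+\eta_u)=1+\sum_{u\in Q_z}\eta_u+O(\delta^2)$. Dropping the denominators of the $\eta_u$ changes this by $O(\delta K^2R)=O(\delta^2)$. Using Eq. (A2) and $\|w\|_1\le\sqrt N$, we obtain

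$$
\mathbb E_{x,\tau}A_x=N^{-1/2}\sum_s\chi_x(s)\bigl[w(s)m_s+\tau\alpha_s+\bar\tau\beta_s\bigr]+O(\delta^2).
$$

As a vector in $x$, the remainder has norm $O(\sqrt N\delta^2)=o(1)$. The main term has bounded norm by Lemma 1. Since $\tau$ and $\tau^2$ average to zero, Parseval's identity gives

$$
\frac14\sum_{\tau,x}|\mathbb E_{x,\tau}A_x|^2=\sum_zw(z)^2|m_z|^2+K^2X+o(1). \tag{A6}
$$

*Variance.* Run $\Phi_z$ and $\Phi_{z'}$ either on one oracle or on two independent oracles. For any product measure, the two laws of the transcript pair agree on the event that the query sets are disjoint. The collision event $Q_z\cap Q_{z'}\ne\emptyset$ therefore has the same probability in both experiments. Call this probability $c_{zz'}$ for the uniform measure.

The covariance of $\Phi_z$ and $\Phi_{z'}$ is the difference between the expectations of $\Phi_z\overline{\Phi_{z'}}$ in the two experiments. Only the collision event contributes to it.

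In each experiment, the likelihood ratio with respect to the uniform measure has at most $2T$ factors $1+\eta_u$. Its linear term is odd in $\tau$, so its average over $\tau$ differs from one by at most $4\delta^2$ for large $n$. Hence

$$
\Bigl|\frac14\sum_\tau\operatorname{Cov}_{x,\tau}(\Phi_z,\Phi_{z'})-\operatorname{Cov}(\Phi_z,\Phi_{z'})\Bigr|\le8\delta^2c_{zz'}.
$$

Now expand the variance of $A_x$ and sum over $x$. The uniform covariances do not depend on $x$, so only their terms with $z=z'$ survive. These total $\sum_zw(z)^2(1-|m_z|^2)$. Adding Eq. (A6) yields

$$
I\le1+K^2\Xi(w,r)+8\delta^2\Gamma+o(1),\qquad \Gamma=\sum_{z,z'}w(z)w(z')c_{zz'}. \tag{A7}
$$

*Revealing popular queries.* Draw $z_1,\dots,z_k$ independently from $w/\|w\|_1$, run their trees, and let $\mathcal H$ be the set of all positions read. Then $|\mathcal H|\le kT$.

For fixed $F$, let $f(u)$ be the probability that a tree drawn in this way reads $u$. We have $\sum_uf(u)\le T$ and $f(1-f)^k\le1/k$. Therefore

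$$
\mathbb E_{z_1,\dots,z_k}\sum_{z,z'}w(z)w(z')\mathbf 1[Q_z\cap Q_{z'}\not\subseteq\mathcal H]
\le N\sum_uf(u)^2(1-f(u))^k\le\frac{NT}k. \tag{A8}
$$

Condition on the $z_i$ and their transcripts, and hard-wire the revealed values into all trees. The unrevealed entries are still independent and uniform, so Eq. (A7) applies to the restricted trees. By Eq. (A8), their expected value of $\Gamma$ is at most $NT/k$.

The revealed factors of the density satisfy $\prod_{u\in\mathcal H}(1+\eta_u)\le e^{k\delta}$ for every $x$ and $\tau$. Since $|A_x|^2$ and all factors are nonnegative,

$$
I\le e^{k\delta}\Bigl(1+K^2\Xi(w,r)+\frac{8\delta^2NT}k+o(1)\Bigr).
$$

With $k=\lceil2^{0.34n}\rceil$, we have $k\delta=O(2^{-0.01n})$ and $\delta^2NT/k=O(2^{-0.015n})$. Averaging over branches proves the third claim. ∎

### 3. Layers with few generators

**Lemma 3.** *Lemma 2 also holds for a random layer with $O(n^3(T+n))$ generators, whose distribution does not depend on the emulator.*

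*Proof.* Split each product $\Phi_z\overline{\Phi_{z'}}$ according to its two query sets. Each expectation in Lemma 2 then becomes a finite sum of expectations involving at most $k=2T+4n+2$ entries of $F$. It suffices to make the entries $k$-wise independent and uniform.

By Theorem 1.1 of Ref. [15], some set $\mathcal G$ of $O(nk\log^2k)=O(n^3k)$ rows of the Hadamard matrix has, after rescaling, the restricted isometry property of order $k$ with constant below one. In particular, any $k$ columns of $(\chi_g(u))_{g\in\mathcal G,u}$ are linearly independent.

Choose the angles $\theta_g$ independently and uniformly in $[0,2\pi)$. For a nonzero integer vector $(m_u)$ with at most $k$ nonzero entries, some integer $\sum_um_u\chi_g(u)$ is nonzero. Hence

$$
\mathbb E\prod_uF(u)^{m_u}=\prod_{g\in\mathcal G}\mathbb E\,e^{i\theta_g\sum_um_u\chi_g(u)}=0,
$$

which is the required independence. ∎

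## Appendix B: Proof of Theorem 1

### 1. Different conditions need nearly orthogonal inputs

By Lemma 1, a large response with few queries requires $w$ to overlap $\sqrt{\nu^D}$. We show that these vectors are nearly orthogonal for different conditions.

**Lemma 4.** *Fix $0<\rho_1<\rho_2\le1/2$. Let $r_i$ have independent bits of mean $\rho_i$, and suppose $\log D=o(\sqrt n)$. Define $v_i,\nu_i,\nu_i^D$ by Eq. (A3) from $r_i$ and arbitrary distributions $\sigma_i$. Then, uniformly in $\sigma_1$ and $\sigma_2$,*

$$
\sum_z\sqrt{\nu_1^D(z)\nu_2^D(z)}\to0 .
$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to show that $\sum_z\min(\nu_1^D,\nu_2^D)\to0$. Suppose instead that this sum is at least $4\gamma>0$ along a sequence of $n$.

Call $u$ *$i$-typical* if its Hamming weight is within $n^{2/3}$ of $\rho_in$. Let $\mathcal A$ be the set of strings $z$ with both of the following properties:

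- $\gamma\le\nu_1(z)/\nu_2(z)\le1/\gamma$.
- Some 2-typical string $u_z$ has $v_2(z,u_z)\ge\nu_2(z)/D$.

Strings violating the first property contribute at most $2\gamma$ to the sum of minima. Strings violating the second contribute at most the $r_2$-probability of being atypical, which is $o(1)$. Thus $\sum_{z\in\mathcal A}\nu_1^D(z)\ge2\gamma-o(1)$.

Call a pair $(s,u)$ *marked* if $s+u\in\mathcal A$ and $\sigma_1(s)r_1(u)\ge\nu_1(s+u)/D$. Draw $s\sim\sigma_1$ and $U_0\sim r_1$ independently. Then $(s,U_0)$ is marked with probability at least $2\gamma-o(1)$.

Choose $j\to\infty$ with $\log D=o(j)$ and $j=o(\sqrt n)$. Obtain $U_k$ from $U_{k-1}$ by flipping each bit independently with probability $j/n$. For fixed $k$, the bits of $U_k$ are independent with mean $\rho_1+O(j/n)$. Their relative entropy with respect to $r_1$ is $O(j^2/n)=o(1)$.

Let $k_0=\lceil2/\gamma\rceil$. For large $n$, each pair $(s,U_k)$ with $1\le k\le k_0$ is therefore marked with probability at least $\gamma$. By Bonferroni's inequality, there are $k<k'$ for which both pairs are marked with probability at least $k_0^{-2}$.

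The difference $E=U_k+U_{k'}$ is independent of $(s,U_k)$. Its bits are independent and identically distributed, and its mean weight is $\mu=\Theta(j)$. For any fixed $i$-typical $u$, the change $|u+E|-|u|$ has mean $(1-2\rho_i+o(1))\mu$ and variance at most $\mu$. By Chebyshev's inequality, with probability $1-o(1)$,

$$
\frac{r_i(u+E)}{r_i(u)}=e^{-(\kappa_i+o(1))\mu},\qquad
\kappa_i=(1-2\rho_i)\ln\frac{1-\rho_i}{\rho_i}, \tag{B1}
$$

uniformly in such $u$. Note that $\kappa_1>\kappa_2$.

Put $z=s+U_k$ and $z'=z+E$. The string $U_k$ is 1-typical with probability $1-o(1)$. Hence, for large $n$, there is an outcome in which both pairs are marked and Eq. (B1) holds for both $(i,u)=(1,U_k)$ and $(i,u)=(2,u_z)$. For this outcome,

$$
\nu_1(z')\le D\,\sigma_1(s)\,r_1(U_k+E)\le D\,\nu_1(z)\,e^{-(\kappa_1+o(1))\mu},
$$

$$
\nu_2(z')\ge\sigma_2(z+u_z)\,r_2(u_z+E)\ge D^{-1}\nu_2(z)\,e^{-(\kappa_2+o(1))\mu}.
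$$

Both $z$ and $z'$ lie in $\mathcal A$. Dividing the two bounds gives $\gamma^2\le D^2e^{-(\kappa_1-\kappa_2+o(1))\mu}$. The right side tends to zero, a contradiction. ∎

Now fix $J$ distinct conditions in $[1.4,\pi/2]$ and a unit vector $w$. For each condition $t$, apply Lemma 1 to trees whose response is within $1/n$ of $\Xi(w,r_t)$.

The resulting vectors $\sqrt{\nu_t^D}$ have norm at most one. By Lemma 4, their pairwise inner products are $o(1)$ whenever $\log D=o(\sqrt n)$. Their Gram matrix then has norm at most $1+o(1)$, so $\sum_t\Omega_t^2\le1+o(1)$.

Use the first bound of Eq. (A4) with $D=nT$, and the second with $D=n$. Uniformly in $w$, this gives

$$
\frac1J\sum_t\Xi(w,r_t)\le
\begin{cases}
1/J+o(1), & \text{if }\log T=o(\sqrt n),\\[3pt]
\bigl(\sqrt\pi/2+J^{-1/2}\bigr)^2+o(1), & \text{for every }T.
\end{cases} \tag{B2}
$$

### 2. Lower bounds

Suppose $\log T=o(n)$. Fix $K$, an integer $B$, and $J$ conditions as above. Choose $B$ disjoint blocks of $m=\lfloor n/B\rfloor$ visible qubits. Set

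$$
F(u)=\prod_{b=1}^BF_b(u^{(b)}),
$$

where $u^{(b)}$ is the part of $u$ in block $b$, and the $F_b$ are independent $m$-qubit layers from Lemma 3. This layer has $O(n^3(T+n))$ generators. Restoring the phases of the reference state adds only one-body generators and a global phase.

For $t\in[1.4,\pi/2]$, we have $\cos^2(t/2)<0.59<2^{-3/4}$. Also, $T\le2^{m/40}$ for large $n$. Lemmas 2 and 3 therefore apply to each block. Let $\bar S$ be the average of the $B$ block scores.

First draw $F$ and then $x\sim p_F(\cdot\mid t)$. The block scores are independent, with mean $1+K^2+o(1)$ and variance at most $C_K$. For large $n$, Chebyshev's inequality gives

$$
\Pr\nolimits_p[\bar S\ge K^2]\ge1-4C_K/B .
$$

Next draw $x$ from the emulator. To compute the mean score of block $b$, condition on the other layers and regard all qubits outside the block as hidden. A query to $F$ costs one query to $F_b$. The marginal on the block is thus a $T$-query emulator, whose reference state depends on neither $t$ nor the layers.

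Let $\bar\Xi_t$ be the average of $\Xi$ over blocks at condition $t$. Lemma 2 and Markov's inequality give

$$
\Pr\nolimits_q[\bar S\ge K^2]\le\bar\Xi_t+K^{-2}+o(1).
$$

The difference between the two probabilities is at most $\mathbb E_F\operatorname{TVD}(p_F,q_F)$. Averaging over conditions, we find

$$
\text{error}\ge1-\frac1J\sum_t\bar\Xi_t-K^{-2}-\frac{4C_K}B-o(1).
$$

Apply Eq. (B2), with $m$ in place of $n$, to every branch of every block. Then let $n$, $B$, and $K$ tend to infinity, in that order.

If $\log T=o(\sqrt n)$, the lower limit of the error is at least $1-1/J$. This is the lower bound of part (iii). For the full family, $J$ is arbitrary. The lower limit is then $1$ if $\log T=o(\sqrt n)$, and at least $1-\pi/4$ if $\log T=o(n)$.

These arguments hold along every subsequence of $n$. They therefore give $T_n(\epsilon)=2^{\Omega(\sqrt n)}$ for $\epsilon<1$, and $T_n(\epsilon)=2^{\Omega(n)}$ for $\epsilon<1-\pi/4$.

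### 3. Upper bounds

*Part (i).* We construct an emulator with the standard input and error

$$
1-\frac\pi4+O\Bigl(\frac{\sqrt n}{\ln T}+T^{-1/16}\Bigr). \tag{B3}
$$

Taking $\ln T$ to be a large multiple of $\sqrt n$ then proves the claim. We may assume $\ln T\ge4\sqrt n$. With the standard input, the hidden string acts as shared randomness for the entries of the diagonal layer.

Let $\rho=\sin^2(t/2)$. For $U\sim r_t$, the variance of $\ln r_t(U)$ is $n\rho(1-\rho)\ln^2\frac{1-\rho}\rho\le n/2$, and it is zero if $\rho=0$. Let $W$ be the set on which $\ln r_t$ is within $\frac14\ln T$ of its mean. Chebyshev's inequality gives $r_t(W)\ge1-8n/\ln^2T$.

Let $\psi'$ be the normalized restriction of $\psi_t$ to $W$, and let $p'$ be its output distribution. Then $\|\psi_t-\psi'\|_2\le4\sqrt n/\ln T$. With $r'=\psi'^2$ and $R'=\max r'$, we have $r'\ge R'/\sqrt T$ on $W$, so $|W|\le\sqrt T/R'$.

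Put $k=T^{1/4}$ and $a=\min(1,kR')$. Form a random set $\mathcal C$ by including each string independently with probability $a$. Draw independent circular complex Gaussians $\xi_s$ with $\mathbb E|\xi_s|^2=1$, and define

$$
Y(z)=a^{-1/2}\sum_{s\in\mathcal C}\xi_s\,\psi'(z+s)F(z+s),\qquad
V(z)=a^{-1}\sum_{s\in\mathcal C}r'(z+s).
$$

If $\mathcal C\cap(z+W)$ has between $1$ and $T$ elements, set $\Phi(z)=Y(z)/|Y(z)|$, with $0/0=1$. Otherwise set $\Phi(z)=1$. Each entry uses at most $T$ queries.

The intersection has mean size $a|W|\le T^{3/4}$, so it exceeds $T$ with probability at most $1/k$. Moreover, $\mathbb EV=1$ and $\operatorname{Var}V\le R'(1-a)/a\le1/k$.

Write $\hat f(x)=N^{-1}\sum_z\chi_x(z)f(z)$. The emulator outputs $q(x)=\mathbb E|\hat\Phi(x)|^2$, while direct computation gives $\mathbb E|\hat Y(x)|^2=p'(x)$.

Given $\mathcal C$, the variable $Y(z)$ is circular Gaussian with variance $V(z)$. Its mean modulus is $\sqrt{\pi V(z)}/2$, and Gaussian directions orthogonal to it are independent of it. The orthogonal projection of $\Phi(z)$ onto the complex span of the $\xi_s$ is therefore $(\sqrt\pi/2)\,Y_1(z)$. Here $Y_1=Y/\sqrt V$ in the first case above, and $Y_1=0$ in the second.

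This projection commutes with the transform in $z$ and does not increase norms. Hence

$$
q(x)\ge\frac\pi4\,\tilde p(x),\qquad \tilde p(x)=\mathbb E|\hat Y_1(x)|^2 .
$$

For every $z$,

$$
\mathbb E|Y_1(z)-Y(z)|^2\le\mathbb E(1-\sqrt V)^2+\sqrt{\mathbb EV^2/k}\le\frac1k+\sqrt{\frac2k}.
$$

Parseval's identity and the triangle inequality now give $\|\sqrt{\tilde p}-\sqrt{p_F}\|_2=O(T^{-1/16}+\sqrt n/\ln T)$. Finally,

$$
\sum_x\min(p_F,q)\ge\frac\pi4\sum_x\min(p_F,\tilde p)\ge\frac\pi4\bigl(1-2\|\sqrt{\tilde p}-\sqrt{p_F}\|_2\bigr),
$$

which proves Eq. (B3).

It remains to use finitely many hidden qubits. Rounding each $\xi_s$ by at most $\eta$ changes $Y(z)/\sqrt{V(z)}$ by at most $\eta\sqrt N$. Given $\mathcal C$, this ratio is a standard complex Gaussian whenever $V(z)>0$. The phases therefore converge in $L^2$ as $\eta\to0$, uniformly in $t$ and $F$. The rounded Gaussians and the set $\mathcal C$ can be generated from finitely many fair bits with arbitrarily small statistical error.

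*Part (ii).* We use the construction of Ref. [3]. Read all of $F$, and map each $h$-bit hidden string $y$ to an outcome $x(y)$ whose law is within $N2^{-h}$ of $p_F(\cdot\mid t)$. The phases $\chi_{x(y)}(z)$ output $x(y)$. Thus $T_n(\epsilon)\le2^n$.

*Part (iii).* Let the hidden string index the $J$ conditions, take $w(z,y)=\psi_{t_y}(z)/\sqrt J$, and use the phases $F(z)$. Then $q_F\ge p_F(\cdot\mid t)/J$ at each condition, so the error is at most $1-1/J$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

### 1. Proof of Theorem 2

*Part (i).* Let $\ell$ attain the maximum in Eq. (3), and let $y'$ be the $n$ additional hidden bits. Use the phases

$$
\chi_{y'}(\ell(z,y))\,F(z+\ell(z,y)).
$$

Averaging over $y'$ removes interference between different labels. Substitute $z=u+s$ in the part with label $s$. The output is then that of the original layer $F$ on the mixed reference state

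$$
\varrho=\sum_{y,s}|\varphi_{y,s}\rangle\langle\varphi_{y,s}|,\qquad
\varphi_{y,s}(u)=w(u+s,y)\,\mathbf 1[\ell(u+s,y)=s].
$$

We have $\langle\psi|\varrho|\psi\rangle=\Theta(w,r)$. The trace distance from $\varrho$ to $|\psi\rangle\langle\psi|$, and hence the output TVD, is at most $\sqrt{1-\Theta(w,r)}$.

*Part (ii).* We first show that a linear form of nearly constant modulus is dominated by one variable. This is an analogue for phases of the Friedgut–Kalai–Naor theorem [16].

Let $M=\sum_u(b_uF(u)+b_u'\overline{F(u)})$ and $v_u=|b_u|^2+|b_u'|^2$. We claim that, with $c_0=1/1296$,

$$
\mathbb E|M|\le(1-c_0)\Bigl(\sum_uv_u\Bigr)^{1/2}+c_0\max_u\sqrt{v_u}. \tag{C1}
$$

Normalize so that $\sum_uv_u=1$. Put $d_u=b_ub_u'$ and $\Delta=|M|^2-1$. Expanding in monomials gives

$$
\|\Delta\|_2^2=\sum_{u\ne u'}\bigl(v_uv_{u'}+4\operatorname{Re}\,d_u\bar d_{u'}\bigr)+2\sum_u|d_u|^2 .
$$

Each term of the first sum is nonnegative, because $|d_u|\le v_u/2$. Thus $\|\Delta\|_2^2\ge2\sum_u|d_u|^2$. The same expression also equals

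$$
1-\sum_uv_u^2+4\Bigl|\sum_ud_u\Bigr|^2-2\sum_u|d_u|^2 .
$$

Adding the two relations yields $2\|\Delta\|_2^2\ge1-\sum_uv_u^2\ge1-\max_u\sqrt{v_u}$.

Equation (A1) gives $\|\Delta\|_4\le3\|\Delta\|_2$. By Hölder's inequality, $\|\Delta\|_1\ge\|\Delta\|_2^3/\|\Delta\|_4^2\ge\|\Delta\|_2/9$ whenever $\Delta\neq0$. On the other hand,

$$
\|\Delta\|_1^2\le\mathbb E(|M|-1)^2\;\mathbb E(|M|+1)^2\le8(1-\mathbb E|M|).
$$

These three bounds prove Eq. (C1).

Apply Eq. (C1) to each $M_z$ in Eq. (A5). Label $z$ by $\ell(z)=z+u$, where $u$ maximizes $v(z,u)$. For one branch,

$$
\sqrt X\le1-c_0+c_0\sum_s\sqrt{\sigma(s)}\sum_{z:\,\ell(z)=s}w(z)\psi(z+s)\le1-c_0+c_0\sqrt{\Theta(w,r)},
$$

where the last step is the Cauchy–Schwarz inequality in $s$. By convexity, $X\le1-c_0+c_0\Theta(w,r)$. Both $\Xi$ and $\Theta$ are weighted averages over branches, so $1-\Xi\ge c_0(1-\Theta)$ for the whole emulator.

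Lemma 2 with $K=1$ now gives

$$
c_0(1-\Theta)-o(1)\le\mathbb E\sum_x(p_F(x)-q_F(x))_+S_x\le\sqrt{C_1\,\mathbb E\operatorname{TVD}(p_F,q_F)}.
$$

The last step uses the Cauchy–Schwarz inequality and $(p_F-q_F)_+\le p_F$. This proves the claim with $c_1=c_0^2/C_1$. ∎

### 2. Proof of Corollary 3

Here $\psi_t$ is the vector $(\cos\frac t2,\sin\frac t2)$ tensored with a uniform state, so Theorem 2(ii) applies for $n\ge4$.

Group the strings $(z,y)$ into pairs $P$ that differ only in the first visible bit. Write the two amplitudes of $w$ on $P$, in decreasing order, as $w_P(\cos\varphi_P,\sin\varphi_P)$ with $\varphi_P\in[0,\pi/4]$. Then $\sum_Pw_P^2=1$.

In each squared sum of Eq. (3), apply the Cauchy–Schwarz inequality over the $2^{n-1}$ pairs with the given $y$. This cancels the normalization of the uniform factor. A pair whose elements have the same label then contributes at most $w_P^2\cos^2(\varphi_P-t/2)$. A pair with different labels contributes at most $w_P^2\cos^2(t/2)$. Therefore

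$$
1-\Theta(w,r_t)\ge\sum_Pw_P^2\min\Bigl\{\sin^2\Bigl(\varphi_P-\frac t2\Bigr),\ \sin^2\frac t2\Bigr\}.
$$

Every $\varphi_P$ is at distance at least $(t_2-t_1)/4$ from one of $t_1/2$ and $t_2/2$. Hence, for every $w$,

$$
\sum_{i=1,2}\bigl(1-\Theta(w,r_{t_i})\bigr)\ge\min\Bigl\{\sin^2\frac{t_2-t_1}4,\ \sin^2\frac{t_1}2\Bigr\}>0 .
$$

Applying Theorem 2(ii) at the condition with the smaller tiling fidelity completes the proof. ∎
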